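# Exact worst-case bounds for vector-valued self-normalized processes, from light to heavy tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a squared self-normalized process in a Hilbert space, under any adaptive design, is dominated by a sum of independent squared noises. The number of terms is the total leverage of the design. The comparison holds for a class of convex test functions, requires no exponential moments, and is attained by orthogonal designs. We then derive Bernstein, Bennett and Fuk–Nagaev-type inequalities. They determine the smallest valid confidence radius, including its leading constant and uniformly in the confidence level, for sub-Gaussian, bounded, sub-exponential and heavy-tailed noise.

## 1 Introduction

Confidence sets for regression with adaptively collected data, and the bandit algorithms built on them, rest on tail bounds for one statistic. Given predictable covariates $X_t$ in a Hilbert space, centered real noises $\epsilon_t$ and $\rho>0$, put
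$$
A_t=\rho I+\sum_{i\le t}X_iX_i^T,\qquad M_t=\sum_{i\le t}X_i\epsilon_i,\qquad Z_t=\|A_t^{-1/2}M_t\|^2 .
$$
Dimension-free bounds measure the design through its leverages. With $\sigma_t^2$ a bound on the conditional variance of $\epsilon_t$, write
$$
g_t=\|A_t^{-1/2}X_t\|^2,\qquad \Gamma_t=\sum_{i\le t}g_i,\qquad \nu_t=\sum_{i\le t}g_i\sigma_i^2,\qquad y=\log(1/\delta).
$$

Martinez-Taboada, Gonzalez and Ramdas (2025), henceforth MGR, built a supermartingale from $\cosh(\lambda\sqrt{Z_t})$ for noises with exponential moments. Under a Bernstein condition with scale $B$, and if $\nu_t\le\nu$, it gives the radius
$$
\sqrt{Z_t}\le\sqrt{2\nu\log(2/\delta)}+B\log(2/\delta)\tag{1}
$$
with probability $1-\delta$. Their proof discards the gain from replacing $A_{t-1}$ by $A_t$, and they ask for a construction that retains it. We give such a construction and use it to find the worst design and the smallest valid radius.

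**Related work.** The sub-Gaussian benchmark is the log-determinant bound of Abbasi-Yadkori et al. (2011). Variance-sensitive bounds for bounded increments include those of Zhou et al. (2021), Metelli et al. (2025) and Akhavan et al. (2025), and the recent Bennett inequality of Janz (2026). Whitehouse et al. (2023) and Chugg and Ramdas (2025) treat general light tails.

The recursion we start from is due to Lai and Wei (1982), who used it for almost sure asymptotics. Exploiting its negative quadratic term is familiar in online regression (Rakhlin and Sridharan, 2014; Chen et al., 2026). Closest in this respect are Jun and Kim (2024), who separate the dimension and confidence terms for weighted ridge regression with sub-Gaussian noise. Section 4.6 gives quantitative comparisons.

**Main contributions and techniques.** Our main result, Theorem 1, shows for i.i.d. noise that
$$
\sup\{\mathbb E\,\Phi(Z_\tau):\ \Gamma_\tau\le d\}=\mathbb E\,\Phi(\epsilon_1^2+\dots+\epsilon_d^2).
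$$
The supremum runs over all adaptive designs and stopping times. The function $\Phi$ ranges over a class containing suitable exponentials and shifted powers. As a consequence, we obtain the worst-case moments of $Z_\tau$ up to a universal constant for every noise law (Corollary 1).

Theorem 2 provides a supermartingale that needs only finite conditional variances. It leads to the following squared radii, which Theorem 6 shows to be asymptotically exact.

| Noise | MGR, up to constants | Exact squared radius |
|---|---|---|
| Bernstein condition | $\nu y+B^2y^2$ | $\nu+B^2y^2$ |
| Bounded by $B$ | at least $\nu y$ | $\min_{0<\theta\le1/2}\,[(e^\theta-1)\nu+B^2y]/\theta$ |
| Variance $\le\sigma^2$, absolute $q$-th moment $\le\mu_q$, $q>2$ | not covered | $\sigma^2d+(d\mu_q/\delta)^{2/q}$ |

We read each increment of $Z_t$ as a convex combination of two moves, with weights $g_t$ and $1-g_t$. One move adds $\epsilon_t^2$, and the other is an unfavorable bet. Systematic sampling (Madow, 1949) then rounds the weights to zero or one without exceeding the budget $d$. For heavy tails we add the truncation idea of Fuk and Nagaev (1971).

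## 2 Preliminaries

### 2.1 Notation

Throughout, $H$ is a real separable Hilbert space and $xx^T$ is the operator $x\langle x,\cdot\rangle$. Given a filtration $(\mathcal F_t)$, the symbol $\mathbb E_{t-1}$ denotes conditional expectation given $\mathcal F_{t-1}$, computed with a regular conditional law of $\epsilon_t$. Conditions on these laws are required to hold almost surely for all $t$. We write $\|\cdot\|_q$ for the $L^q$ norm.

### 2.2 Ville's inequality

**Fact 1** (Ville, 1939). A nonnegative supermartingale with $S_0=1$ satisfies $\mathbb P(\sup_tS_t\ge x)\le1/x$ for all $x>0$.

### 2.3 Sums of independent variables

The next two facts are used only for lower bounds. Let $W,W_1,W_2,\dots$ be i.i.d. real variables.

**Fact 2** (Cramér; Dembo and Zeitouni, 1998, Theorem 2.2.3). Let $\mathcal I(x)=\sup_\theta(\theta x-\log\mathbb Ee^{\theta W})$. For every open set $O$,
$$
\liminf_n\frac1n\log\mathbb P\Big(\frac1n\sum_{i\le n}W_i\in O\Big)\ge-\inf_O\mathcal I .
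$$

**Fact 3** (Latała, 1997, Theorem 2). There is a universal $c_0>0$ such that, for symmetric $W$ and $q\ge2$,
$$
\Big\|\sum_{i\le n}W_i\Big\|_q\ge c_0\inf\{a>0:\ n\log\mathbb E|1+W/a|^q\le q\}.
$$

## 3 Problem statement

The first assumption is in force throughout. As in MGR, the covariates need not be bounded.

**Assumption 1.** $X_t$ is $\mathcal F_{t-1}$-measurable, $\epsilon_t$ is $\mathcal F_t$-measurable, $\mathbb E_{t-1}\epsilon_t=0$ and $\mathbb E_{t-1}\epsilon_t^2<\infty$.

The next two are the noise models of MGR. In both, $B>0$ is a constant and $(\sigma_t)$ is predictable.

**Assumption 2** (Bernstein condition). $\mathbb E_{t-1}|\epsilon_t|^k\le\frac12k!B^{k-2}\sigma_t^2$ for all integers $k\ge2$.

**Assumption 3** (Bounded noise). $|\epsilon_t|\le B$ and $\mathbb E_{t-1}\epsilon_t^2\le\sigma_t^2$.

The last model allows tails heavier than Gaussian.

**Assumption 4** (Tail envelope). There are constants $s_0\ge\sigma^2>0$ such that
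$$
\mathbb E_{t-1}\epsilon_t^2\le\sigma^2,\qquad \mathbb E_{t-1}[\epsilon_t^2\mathbf 1\{\epsilon_t^2>s\}]\le T(s)\quad(s\ge s_0).
$$
Here $T$ is positive, continuous, nonincreasing and log-convex, with $T(s)\to0$ and $s^{-1}\log T(s)\to0$ as $s\to\infty$.

For example, $\mathbb E_{t-1}|\epsilon_t|^q\le\mu_q$ with $q>2$ gives $T(s)=\mu_qs^{1-q/2}$. Weibull tails give $T(s)=C\exp(-cs^{\alpha/2})$ with $0<\alpha<2$. We call the noise *$R$-sub-Gaussian* if $\mathbb E_{t-1}e^{\theta\epsilon_t}\le e^{\theta^2R^2/2}$ for all real $\theta$.

Both $\Gamma_t$ and $\nu_t$ are predictable. To control $Z_t$ at the times when $\Gamma_t\le d$, we may therefore set the covariates to zero from the first round that would exceed this budget, and assume $\Gamma_\infty\le d$. The same applies to $\nu_t$.

## 4 Main results

Section 4.1 decomposes the increments of $Z_t$. Sections 4.2 and 4.3 prove the comparison theorem and construct the supermartingales. Sections 4.4 and 4.5 give the resulting inequalities and their optimality, with the longer proofs deferred to Appendix A.

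### 4.1 Splitting an increment into two moves

Let $\Delta_t=Z_t-Z_{t-1}$, and define the predictable variable $p_t=X_t^TA_{t-1}^{-1}M_{t-1}$. The following is the recursion of Lai and Wei (1982).

**Lemma 1.** We have $0\le g_t<1$ and
$$
\Delta_t=g_t\,\epsilon_t^2+(1-g_t)(2p_t\epsilon_t-p_t^2),\qquad (1-g_t)p_t^2\le g_tZ_{t-1}.\tag{2}
$$
Moreover, $\Delta_t\le\epsilon_t^2$ and $\Gamma_t\le\log\det(A_t/\rho)$.

*Proof.* Put $w=X_t^TA_{t-1}^{-1}X_t$. The Sherman–Morrison formula gives $g_t=w/(1+w)$ and
$$
\Delta_t=2p_t\epsilon_t+w\epsilon_t^2-\frac{(p_t+w\epsilon_t)^2}{1+w}=\frac{w\epsilon_t^2+2p_t\epsilon_t-p_t^2}{1+w}.
$$
Cauchy–Schwarz gives $p_t^2\le wZ_{t-1}$, which proves (2). The last two claims follow from $2p\epsilon-p^2\le\epsilon^2$ and $\log\det(A_t/\rho)=-\sum_{i\le t}\log(1-g_i)$. ∎

### 4.2 Comparison with a sum of squared noises

Call a convex nondecreasing function $\Phi:\mathbb R\to\mathbb R$ *admissible* if the second move in (2) cannot increase its mean:
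$$
\mathbb E_{t-1}\Phi(x+2p\epsilon_t-p^2)\le\Phi(x)\qquad\text{for all }x\ge0,\ p\in\mathbb R.\tag{3}
$$
This is a scalar condition on the noise and does not involve the design.

**Proposition 1** (Admissible functions).

(i) If the noise is $R$-sub-Gaussian, then $e^{\lambda x}$ is admissible for $0<\lambda\le1/(2R^2)$.

(ii) Let $q\ge2$ and $\kappa>0$. If $(\mathbb E_{t-1}|a+\epsilon_t|^q)^{2/q}\le a^2+\kappa^2$ for all real $a$, then $(\kappa^2+x)_+^{q/2}$ is admissible.

*Proof.* For (i), $\mathbb E_{t-1}e^{\lambda(2p\epsilon_t-p^2)}\le e^{\lambda p^2(2\lambda R^2-1)}\le1$.

For (ii), put $z=\kappa^2+x$ and $w=z+p^2$. Then
$$
z+2p\epsilon_t-p^2=2(z+p\epsilon_t)-w\le(z+p\epsilon_t)^2/w .
$$
By homogeneity, $(\mathbb E_{t-1}|z+p\epsilon_t|^q)^{2/q}\le z^2+p^2\kappa^2\le zw$. Hence $\mathbb E_{t-1}(z+2p\epsilon_t-p^2)_+^{q/2}\le z^{q/2}$. ∎

If $\mathbb E_{t-1}|\epsilon_t|^q\le\mu_q$, the hypothesis of (ii) holds with $\kappa^2=(q-1)\mu_q^{2/q}$ (Rio, 2009, Proposition 2.1).

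**Theorem 1** (Comparison theorem). Let $\zeta,\zeta_1,\zeta_2,\dots$ be i.i.d., nonnegative and integrable. Suppose that $\mathbb E_{t-1}f(\epsilon_t^2)\le\mathbb Ef(\zeta)$ for every convex nondecreasing $f$. Let $d$ be a positive integer and $\tau$ a finite stopping time with $\Gamma_\tau\le d$. Then every admissible $\Phi$ satisfies
$$
\mathbb E\,\Phi(Z_\tau)\le\mathbb E\,\Phi(\zeta_1+\dots+\zeta_d).\tag{4}
$$
If the noises have one fixed conditional law, $\zeta$ is distributed as $\epsilon_1^2$, and $\dim H\ge d$, then the right side equals the supremum of the left side over designs and stopping times.

*Proof.* We may assume that the right side of (4) is finite.

*Step 1: extending (3) to negative $x$.* Let $\ell(x)=\Phi(0)+cx$, where $c\ge0$ is the right derivative of $\Phi$ at zero. Replace $\Phi$ by $\ell$ on $(-\infty,0)$. The new function is convex, nondecreasing, no larger than before, and unchanged on $[0,\infty)$. Thus (3) still holds and (4) is unaffected.

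Now $\Psi=\Phi-\ell$ is nondecreasing and vanishes on $(-\infty,0]$. For $x<0$ and $W=2p\epsilon_t-p^2$,
$$
\begin{aligned}
\mathbb E_{t-1}\Phi(x+W)-\Phi(x)&=c\,\mathbb E_{t-1}W+\mathbb E_{t-1}\Psi(x+W)\\
&\le c\,\mathbb E_{t-1}W+\mathbb E_{t-1}\Psi(W)=\mathbb E_{t-1}\Phi(W)-\Phi(0)\le0 .
\end{aligned}
$$
So (3) holds for all real $x$.

Put $F_k(x)=\mathbb E\Phi(x+\zeta_1+\dots+\zeta_k)$, and note that $F_k\ge F_0=\Phi$. Fubini's theorem applies because $\Phi\ge\ell$. It gives, for all real $x$ and $p$,
$$
\mathbb E_{t-1}F_k(x+2p\epsilon_t-p^2)\le F_k(x),\qquad \mathbb E_{t-1}F_k(x+\epsilon_t^2)\le F_{k+1}(x).\tag{5}
$$

*Step 2: rounding the leverages.* For $u\in[0,1)$ define
$$
N_t^u=\lfloor\Gamma_t+u\rfloor,\qquad \xi_t^u=N_t^u-N_{t-1}^u,\qquad Z_t^u=\sum_{i\le t}\big[\xi_i^u\epsilon_i^2+(1-\xi_i^u)(2p_i\epsilon_i-p_i^2)\big].
$$
The variables $\xi_t^u$ are predictable and take values in $\{0,1\}$. Also $N_0^u=0$ and $N_\tau^u\le d$. Since $\int_0^1\lfloor x+u\rfloor\,du=x$, we have $\int_0^1\xi_t^u\,du=g_t$. By (2),
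$$
Z_t=\int_0^1Z_t^u\,du\qquad\text{on every path.}\tag{6}
$$

*Step 3: a supermartingale for each $u$.* Let $\tau_n=\tau\wedge n\wedge\inf\{t\ge0:|p_{t+1}|>n\}$, which is a stopping time. Up to time $\tau_n$, all the variables $|Z_t^u|$ are bounded by the integrable variable $\sum_{i\le n}(|\epsilon_i|+n)^2$.

Consider $F_{d-N_t^u}(Z_t^u)$, stopped at $\tau_n$. Its negative part is integrable. Using the first inequality of (5) on $\{\xi_t^u=0\}$ and the second on $\{\xi_t^u=1\}$, we see that it is a supermartingale. Therefore $\mathbb E\Phi(Z_{\tau_n}^u)\le F_d(0)$.

By (6) and Jensen's inequality, $\mathbb E\Phi(Z_{\tau_n})\le F_d(0)$. Almost surely $\tau_n=\tau$ for large $n$, and $\Phi(Z_t)\ge\Phi(0)$. Fatou's lemma proves (4).

*Step 4: equality.* Take $X_i=\sqrt{\rho m}\,\mathbf e_i$ for $i\le d$, with orthonormal $\mathbf e_i$. Then $\Gamma_d\le d$ and $Z_d=\frac m{1+m}\sum_{i\le d}\epsilon_i^2$. Let $m\to\infty$ and use monotone convergence. ∎

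Total leverage thus plays the role of degrees of freedom, whatever the noise law. Removing the shift from the power function costs one term that does not depend on $d$, and a term of that order is necessary.

**Corollary 1** (Two-sided moment bound). Let the noises have a fixed conditional law with finite $q$-th moment, $q\ge2$, and let $\dim H\ge d$. Put
$$
Q_d=\sum_{i\le d}\epsilon_i^2,\qquad \kappa_q^2=\sup_{a\in\mathbb R}\big(\|a+\epsilon_1\|_q^2-a^2\big).
$$
There is a universal $c>0$ such that
$$
c\big(\|Q_d\|_{q/2}+\kappa_q^2\big)\le\sup_{\Gamma_\tau\le d}\|Z_\tau\|_{q/2}\le\|Q_d\|_{q/2}+\kappa_q^2 .
$$

The proof is in Appendix A.1.

### 4.3 Supermartingale constructions

To follow variances that change over time, we apply convexity one round at a time.

**Theorem 2.** The following processes are nonnegative supermartingales started at one.

(i) For $R$-sub-Gaussian noise and $0<\lambda\le1/(2R^2)$ with $\mathbb E_{t-1}e^{\lambda\epsilon_t^2}<\infty$,
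$$
\exp\Big(\lambda Z_t-\sum_{i\le t}g_i\log\mathbb E_{i-1}e^{\lambda\epsilon_i^2}\Big).
$$

(ii) Under Assumption 1 alone, for any $\lambda,s>0$ and with $v_t=\mathbb E_{t-1}[\epsilon_t^2e^{\lambda(\epsilon_t^2\wedge s)}]$,
$$
\exp\Big(\lambda\sum_{i\le t}(\Delta_i\wedge s)-\lambda\sum_{i\le t}g_i\big[v_i+(2\lambda v_i-1)_+Z_{i-1}\big]\Big).
$$

*Proof.* (i) By (2), Hölder's inequality and Proposition 1(i), $\mathbb E_{t-1}e^{\lambda\Delta_t}\le(\mathbb E_{t-1}e^{\lambda\epsilon_t^2})^{g_t}$.

(ii) Replacing $\epsilon_t$ by $\sqrt\lambda\epsilon_t$ and $s$ by $\lambda s$, we may take $\lambda=1$. For $a\ge0$ let $\phi_a(x)=\int_{-\infty}^xe^{u\wedge a}\,du$. The function $\phi_s$ is convex, and
$$
\phi_s(x)\ge e^{x\wedge s},\qquad \mathbb E_{t-1}\phi_s(\epsilon_t^2)\le1+v_t .
$$

Fix real numbers $p\ne0$ and $\epsilon$, and put $a=\epsilon^2\wedge s$. Then $\phi_s=\phi_a$ on $(-\infty,\epsilon^2]$, and this interval contains $2p\epsilon-p^2$. Chord slopes of the exponential increase in each endpoint. Hence, for every real $h$,
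$$
\big|e^{(h-p^2)\wedge a}-e^{-p^2}\big|\le|h|\,\frac{e^a-e^{-p^2}}{a+p^2}\le|h|\,e^a\,\frac{1-e^{-p^2}}{p^2}.
$$
Integrating in $h$ from $0$ to $2p\epsilon$ yields
$$
\phi_s(2p\epsilon-p^2)\le e^{-p^2}(1+2p\epsilon)+2(1-e^{-p^2})\,\epsilon^2e^{\epsilon^2\wedge s},
$$
which is also true for $p=0$. Consequently,
$$
\mathbb E_{t-1}\phi_s(2p_t\epsilon_t-p_t^2)\le1+(1-e^{-p_t^2})(2v_t-1)\le1+p_t^2(2v_t-1)_+ .
$$
Convexity of $\phi_s$ and both parts of (2) now give
$$
\mathbb E_{t-1}e^{\Delta_t\wedge s}\le1+g_tv_t+(1-g_t)p_t^2(2v_t-1)_+\le\exp\big(g_t[v_t+(2v_t-1)_+Z_{t-1}]\big).\qquad∎
$$

### 4.4 Concentration inequalities

Recall that $y=\log(1/\delta)$. Under the hypotheses that give (1), the variance term needs no confidence factor, and the two terms add in squares.

**Theorem 3** (Bernstein-type inequality). For every $\eta>0$ there is a constant $K_\eta$, depending only on $\eta$, with the following property. Under Assumption 2, with probability at least $1-\delta$,
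$$
Z_t\le(1+\eta)(\nu_t+B^2y^2)+K_\eta B^2\qquad\text{for all }t.
$$

The proof is in Appendix A.3. No horizon or deterministic bound on $\nu_t$ is required. In particular, $\limsup_tZ_t/\nu_t\le1$ almost surely on $\{\nu_t\to\infty\}$. Corollary 1 of MGR has $2\nu_t\log\log\nu_t$ in the denominator.

**Theorem 4** (Bennett-type inequality). Under Assumption 3, for each $\theta\in(0,1/2]$, with probability at least $1-\delta$,
$$
Z_t\le\frac{(e^\theta-1)\nu_t+B^2y}{\theta}\qquad\text{for all }t.
$$
In particular, $\theta=1/2$ gives $Z_t\le1.3\,\nu_t+2B^2y$.

*Proof.* The noise is $B$-sub-Gaussian by Hoeffding's lemma. For $\lambda=\theta/B^2$, convexity gives $\mathbb E_{t-1}e^{\lambda\epsilon_t^2}\le1+(e^\theta-1)\sigma_t^2/B^2$. Apply Theorem 2(i) and Fact 1. ∎

**Theorem 5** (Fuk–Nagaev-type inequality). Fix $\lambda,s>0$, and let $v_t$ be as in Theorem 2. Suppose that, for constants $\sigma>0$, $v$ and $T$,
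$$
\mathbb E_{t-1}\epsilon_t^2\le\sigma^2,\qquad v_t\le v\le\frac1{2\lambda},\qquad \mathbb E_{t-1}[\epsilon_t^2\mathbf 1\{\epsilon_t^2>s\}]\le T .
$$
Then, for all $d,z>0$,
$$
\mathbb P(\exists t:\ \Gamma_t\le d,\ Z_t>z)\le e^{-\lambda(z-dv)}+\Big(1+\frac\sigma{\sqrt s}\Big)^3\,\frac{dT}s .
$$

The proof is in Appendix A.2. The last term is essentially a union bound over $d$ observations, although the number of rounds is unlimited.

### 4.5 Exact confidence radii

For a class of processes $(X_t,\epsilon_t)$, define the smallest valid squared radius by
$$
z^*=\inf\{z:\ \mathbb P(\sup\nolimits_tZ_t>z)\le\delta\text{ for every process in the class}\}.
$$

**Theorem 6.** Let $H$ be infinite-dimensional. Each equivalence below holds uniformly over $\delta\in(0,1/2]$.

(a) Fix a nondegenerate centered sub-Gaussian conditional noise law. Let $R$ be its smallest sub-Gaussian constant and $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\epsilon_1^2}$. For the class with $\Gamma_\infty\le d$, as $d\to\infty$,
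$$
z^*\sim\inf_{0<\lambda<1/(2R^2)}\frac{d\Lambda(\lambda)+y}\lambda .
$$

(b) For the class given by Assumption 3 and $\nu_\infty\le\nu$, as $\nu/B^2\to\infty$,
$$
z^*\sim\min_{0<\theta\le1/2}\frac{(e^\theta-1)\nu+B^2y}\theta .
$$

(c) For the class given by Assumption 2 and $\nu_\infty\le\nu$, as $\nu/B^2\to\infty$,
$$
z^*\sim\nu+B^2y^2 .
$$

(d) Fix $\sigma$, $s_0$ and $T$. For the class given by Assumption 4 and $\Gamma_\infty\le d$, as $d\to\infty$,
$$
z^*\sim\sigma^2d+s_*,\qquad\text{where }s_*\text{ solves }\ dT(s_*)=\delta s_* .
$$

The proof is in Appendix A.4. For the envelope $T(s)=\mu_qs^{1-q/2}$ we get $s_*=(d\mu_q/\delta)^{2/q}$. This is the last row of the table in Section 1, whose exactness refers to that envelope class. All the lower bounds use deterministic designs. For a given leverage budget, adaptivity therefore costs nothing to first order.

### 4.6 Comparison to existing work

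**MGR.** The radius (1) is always at least $\sqrt{\nu+B^2y^2}$. When $\nu\ge B^2y^2$, it is larger by a factor of at least $\sqrt y$.

For bounded noise, their Theorem 3 has squared radius at least $2\nu\log(2/\delta)$, because Bennett's rate function is at most $u^2/2$. This exceeds $1.3\nu+2B^2y$ for every $\delta$ as soon as $\nu\ge B^2$. Our bound also holds with the random $\nu_t$, for which their mixture argument pays a further logarithmic factor.

**Janz.** Suppose the conditional variance equals $\sigma^2$, $|\epsilon_t|\le B$ and $\|X_t\|\le L$. Corollary 3.3 of Janz (2026) then reads
$$
\sqrt{Z_t}\le\sigma\sqrt{2\mathcal L_t}+\frac{BL}{3\sqrt\rho}\,\mathcal L_t,\qquad \mathcal L_t=y+\tfrac12\log\det(A_t/\rho).
$$
For fixed $\rho$ this grows linearly in $\mathcal L_t$, whereas the radius from Theorem 4 grows at most like $\sqrt{\mathcal L_t}$. Janz's inequality can be smaller when $\rho$ is large, and it covers increments that are not of the form $X_t\epsilon_t$. It does not cover unbounded noise.

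**Sub-Gaussian bounds.** Abbasi-Yadkori et al. (2011) give $Z_t\le R^2\log\det(A_t/\rho)+2R^2y$. For weighted ridge regression, Jun and Kim (2024) let the dimension term scale with the true sub-Gaussian parameter and the confidence term with a known upper bound on it. Their result anticipates the additive form of Theorem 4. Here the first term scales with the variances, the estimator is unweighted, and the constants are optimal.

## 5 Applications to online linear regression

Let $Y_t=\langle X_t,\theta^*\rangle+\epsilon_t$ with $\|\theta^*\|\le D$, and let $\hat\theta_t=A_t^{-1}\sum_{i\le t}X_iY_i$. Since $\hat\theta_t-\theta^*=A_t^{-1}(M_t-\rho\theta^*)$,
$$
\|A_t^{1/2}(\hat\theta_t-\theta^*)\|\le\sqrt{Z_t}+\sqrt\rho D .
$$
Each inequality of Section 4.4 thus gives confidence ellipsoids for ordinary ridge regression.

Consider a linear or kernelized bandit whose actions satisfy $\|x\|^2\le\rho$. Let $\gamma_n$ be the supremum of $\frac12\log\det(A_n/\rho)$ over action sequences, so that $\Gamma_n\le2\gamma_n$. Run the optimistic algorithm with radius $\omega=\sqrt z+\sqrt\rho D$, where $z$ is valid for this budget.

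On the coverage event, the usual optimism argument (Abbasi-Yadkori et al., 2011) bounds the regret in round $t$ by $2\omega\|A_{t-1}^{-1/2}X_t\|\le2\omega\sqrt{2g_t}$. The total regret is therefore at most $4\omega\sqrt{n\gamma_n}$. With variance at most $\sigma^2$ and a bound $\mu_q$ on a moment of order $q>2$, Theorem 6(d) turns this into
$$
O\Big(\big[\sigma\sqrt{\gamma_n}+(\mu_q\gamma_n/\delta)^{1/q}+\sqrt\rho D\big]\sqrt{n\gamma_n}\Big)\qquad(\gamma_n\to\infty).
$$
For fixed $\delta$, the leading term is the same as for Gaussian noise, and the rewards need not be truncated.

## 6 Conclusion

For admissible test functions, the worst adaptive design with total leverage $d$ consists of $d$ orthogonal observations. The same decomposition of the increments gives exact first-order radii in both noise models of MGR, and for heavy tails.

The optimality is a worst-case statement over designs with a given budget. Restricted designs can do better. For instance, we do not remove the $\log n$ that $\Gamma_n$ contributes in the one-dimensional example of MGR's Appendix D. We have not optimized $K_\eta$, and MGR's bounds can be smaller when $\nu/B^2$ is small or, under Assumption 2, moderate. It would be useful to find the exact radius under an additional cap on each leverage $g_t$.

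## Appendix A. Proofs

### A.1 Proof of Corollary 1

Write $\kappa=\kappa_q$. It is finite by Rio's inequality, and we may assume it is positive. Theorem 1 and Proposition 1(ii) give $\|\kappa^2+Z_\tau\|_{q/2}\le\|\kappa^2+Q_d\|_{q/2}$, which implies the upper bound.

Orthogonal designs show that the supremum is at least $\|Q_d\|_{q/2}$. It remains to bound it below by a multiple of $\kappa^2$. Choose $a$ with $\|a+\epsilon_1\|_q^2\ge a^2+\kappa^2/2$.

If $|a|\le\kappa/2$, then $\|\epsilon_1\|_q\ge\kappa/\sqrt2-\kappa/2\ge\kappa/5$, so $\|Q_d\|_{q/2}\ge\kappa^2/25$.

Otherwise put $u=\kappa^2/(2a^2)<2$ and $n=\lceil4/u\rceil\le6/u$. Let $W$ be the difference of two independent copies of $\epsilon_1$. Symmetry and Jensen's inequality give
$$
n\log\mathbb E\big|1+W/|a|\big|^q\ge n\log\mathbb E|1+\epsilon_1/a|^q\ge\frac{nq}2\log(1+u)>\frac{nqu}4\ge q .
$$
The map $b\mapsto\mathbb E|1+W/b|^q$ is nonincreasing on $(0,\infty)$. Fact 3 therefore yields $2\|\sum_{i\le n}\epsilon_i\|_q\ge c_0|a|$.

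The design $X_i=\sqrt{\rho/n}\,\mathbf e_1$, $i\le n$, has $\Gamma_n\le\log2\le d$ and $Z_n=(\sum_{i\le n}\epsilon_i)^2/(2n)$. Hence $\|Z_n\|_{q/2}\ge c_0^2a^2/(8n)\ge c_0^2\kappa^2/96$. ∎

### A.2 Proof of Theorem 5

Let $\beta\in(0,1)$. From (2) and $2p\epsilon\le\beta s+p^2\epsilon^2/(\beta s)$,
$$
\Delta_t\le\beta s+\epsilon_t^2\Big(g_t+\frac{(1-g_t)p_t^2}{\beta s}\Big).
$$
Since also $\Delta_t\le\epsilon_t^2$, we obtain the pathwise bound
$$
\mathbf 1\{\Delta_t>s\}\le\frac{\epsilon_t^2\mathbf 1\{\epsilon_t^2>s\}}{(1-\beta)s}\Big(g_t+\frac{(1-g_t)p_t^2}{\beta s}\Big).\tag{7}
$$

Assume $\Gamma_\infty\le d$. All terms in (2) are integrable, because $Z_t\le\sum_{i\le t}\epsilon_i^2$. Summing (2), taking expectations and using $Z_t\ge0$ gives
$$
\mathbb E\sum_t(1-g_t)p_t^2\le d\sigma^2 .
$$
Now sum the expectations in (7). With $x=\sigma/\sqrt s$ and $\beta=x/(1+x)$,
$$
\mathbb P(\exists t:\Delta_t>s)\le\frac{dT}s\cdot\frac{1+x^2/\beta}{1-\beta}\le(1+x)^3\,\frac{dT}s .
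$$
Outside this event, $\sum_{i\le t}(\Delta_i\wedge s)=Z_t$ for all $t$. Since $2\lambda v_t\le1$, the inequality $Z_t>z$ then forces the supermartingale of Theorem 2(ii) above $e^{\lambda(z-dv)}$. Fact 1 completes the proof. ∎

### A.3 Proof of Theorem 3

By scaling, take $B=1$. Expanding the exponential and using Assumption 2 gives, for integers $k\ge2$ and $0\le\theta<1$,
$$
\mathbb E_{t-1}\big[|\epsilon_t|^ke^{\theta|\epsilon_t|}\big]\le\frac{k!\,\sigma_t^2}{2(1-\theta)^{k+1}}.\tag{8}
$$
Fix $\alpha\in(0,1/2)$. We first show that there is an integer $k_0=k_0(\alpha)\ge2$ such that, for all $\nu\ge k_0$ and $y>0$,
$$
\mathbb P\big(\exists t:\ \nu_t\le\nu,\ Z_t>(1+5\alpha)(\nu+y^2)\big)\le e^{-y}.\tag{9}
$$
Set
$$
r=\sqrt{\nu+y^2},\qquad z=(1+5\alpha)r^2,\qquad b=y+\alpha r,\qquad s=b^2,\qquad\lambda=(1-\alpha)/b .
$$
We may assume $\nu_\infty\le\nu$. We may also set the covariates to zero after $Z_t$ first exceeds $z$, so that $g_tZ_{t-1}\le g_tz$ for all $t$. Below, $C_\alpha$ denotes constants depending only on $\alpha$.

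*Small increments.* We have $\lambda(\epsilon_t^2\wedge s)\le(1-\alpha)|\epsilon_t|$. Using $e^x\le1+xe^x$ and (8) with $k=4$,
$$
v_t\le\sigma_t^2(1+12\lambda\alpha^{-5}).
$$
Next, $2xe^x\le1$ for $0\le x\le1/3$. Jensen's inequality and (8) with $k=6$ therefore give
$$
(2\lambda v_t-1)_+\le\mathbb E_{t-1}\big[2\lambda\epsilon_t^2e^{(1-\alpha)|\epsilon_t|}(3\lambda\epsilon_t^2)^2\big]\le6480\,\lambda^3\alpha^{-7}\sigma_t^2 .
$$
Since $\lambda\le1/(\alpha r)$, $\nu\le r^2$ and $z\le4r^2$,
$$
\sum_tg_t\big[v_t+(2\lambda v_t-1)_+Z_{t-1}\big]\le\nu+C_\alpha r .
$$
For large $r$,
$$
\frac{y+1}\lambda\le(1+2\alpha)(y^2+\alpha r^2+2r)\le y^2+4\alpha r^2+4r\le z-\nu-C_\alpha r .
$$
By Theorem 2(ii) and Fact 1, the probability that $Z_t$ exceeds $z$ while no increment exceeds $s$ is at most $e^{-y-1}$.

*Large increments.* For large $r$ we have $b\ge1$. Markov's inequality and (8), with $k=2$ and $\theta=1-1/b$, give
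$$
\mathbb E_{t-1}[\epsilon_t^2\mathbf 1\{|\epsilon_t|>b\}]\le\sigma_t^2b^3e^{1-b}.
$$
Apply (7) with $\beta=1/2$ and $(1-g_t)p_t^2\le g_tz$. For large $r$,
$$
\mathbb P(\exists t:\Delta_t>s)\le2\nu b\Big(1+\frac{2z}{b^2}\Big)e^{1-b}\le C_\alpha r^3e^{-\alpha r}e^{-y}\le e^{-y-1}.
$$
As $r\ge\sqrt{k_0}$, the two estimates prove (9).

*All variance levels.* For every integer $k\ge k_0$, apply (9) with $\nu=k$ and with $y_k=y+2\log k$ in place of $y$. The failure probabilities sum to at most $\delta$. After enlarging $k_0$,
$$
y_k^2\le(1+\alpha)y^2+4(1+\alpha^{-1})\log^2k\le(1+\alpha)y^2+\alpha k .
$$
At time $t$ use $k=\max(k_0,\lceil\nu_t\rceil)\le\nu_t+k_0$. This gives $Z_t\le(1+5\alpha)(1+\alpha)(\nu_t+y^2+k_0)$. Choose $\alpha$ with $(1+5\alpha)(1+\alpha)\le1+\eta$. ∎

### A.4 Proof of Theorem 6

The upper bounds in (a), (b) and (c) follow from Theorem 2(i) with Fact 1, Theorem 4 and Theorem 3, respectively. In (a) we use the standard fact that $\Lambda(\lambda)<\infty$ for $\lambda<1/(2R^2)$.

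For the remaining claims, fix an arbitrary sequence of parameters along which $d$ or $\nu/B^2$ diverges. To prove uniformity in $\delta$, it suffices to prove each claim along a subsequence. We take $B=1$.

**Upper bound in (d).** The function $T(s)/s$ is continuous and decreases strictly to zero. Hence $s_*$ is well defined for large $d$, and $s_*\to\infty$. Fix $\eta\in(0,1/2)$ and set
$$
w=\sigma^2d+s_*,\qquad s=s_*+\eta w,\qquad Y=\log\frac s{dT(s)},\qquad\ell=\frac Ys,\qquad\lambda=(1-\eta)\ell .
$$
Since $s\ge(1+\eta)s_*$, we have $e^{-Y}\le\delta/(1+\eta)$. Since $s\ge\eta\sigma^2d$ and $T(s)\to0$, we have $Y\to\infty$. Also $\ell\le(\log s-\log T(s))/s\to0$.

Put $u_1=\ell^{-1/2}$. It tends to infinity and eventually lies in $[s_0,s)$. The function $F(u)=e^{\ell u}T(u)$ is convex, with $F(u_1)\to0$ and $F(s)=s/d$. Thus $F(u)\le F(u_1)+u/d$ on $[u_1,s]$. Moreover,
$$
e^{\lambda(\epsilon^2\wedge s)}\le e^{\lambda u_1}+\int_{u_1}^s\lambda e^{\lambda u}\mathbf 1\{\epsilon^2>u\}\,du .
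$$
Multiplying by $\epsilon^2$ and taking conditional expectations,
$$
v_t\le e^{\lambda u_1}\sigma^2+\int_{u_1}^s\lambda e^{-\eta\ell u}F(u)\,du\le e^{\lambda u_1}\sigma^2+\frac{F(u_1)}\eta+\frac1{\eta^2\ell d}=:v .
$$
Then $\lambda v\to0$. Since $1/\ell=s/Y=o(w)$, we also have $dv=\sigma^2d+o(w)$.

Apply Theorem 5 with $z=dv+s(1+\eta)/(1-\eta)$. The failure probability is at most
$$
e^{-(1+\eta)Y}+(1+o(1))e^{-Y}=(1+o(1))e^{-Y},
$$
which is eventually below $\delta$. Finally $z\le(1+7\eta+o(1))w$, and $\eta$ is arbitrary.

**Designs for the lower bounds.** We use independent noises, orthonormal vectors $\mathbf e_0,\mathbf e_1,\dots$, and two kinds of blocks of $n$ rounds.

- An *orthogonal block* has $X_i=\sqrt{\rho m}\,\mathbf e_i$. It contributes $\frac m{1+m}\sum\epsilon_i^2$ to $Z$, and each leverage is below one.
- A *collinear block* has $X_i=\sqrt{\rho m/n}\,\mathbf e_0$. It contributes $\frac m{1+m}(\sum\epsilon_i)^2/n$ to $Z$, and at most $\log(1+m)$ to $\Gamma$.

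The two contributions add. We keep $m$ fixed along the sequence and let $m\to\infty$ afterwards. Thus the collinear block uses $O(1)$ of the budget, and we omit the factor $m/(1+m)$.

**Lower bound in (a).** Let $\lambda_0=1/(2R^2)$. We claim that, for every $\eta\in(0,1)$ and all large $u$, some $n$ satisfies
$$
\mathbb P\Big(\frac1n\Big(\sum_{i\le n}\epsilon_i\Big)^2>(1-\eta)\frac u{\lambda_0}\Big)>e^{-u}.\tag{10}
$$
Let $\mathcal I$ be the rate function of $\epsilon_1$, and let $\lambda_1>\lambda_0$. Some $x\ne0$ has $\mathcal I(x)<\lambda_1x^2$. Otherwise Legendre duality would give $\log\mathbb Ee^{\theta\epsilon_1}\le\theta^2/(4\lambda_1)$ for all $\theta$, contradicting the minimality of $R$.

Fix $\eta'\in(0,1)$. By Fact 2, for large $n$ the sample mean exceeds $(1-\eta')|x|$ in absolute value with probability greater than $e^{-n\lambda_1x^2}$. Take $n=\lfloor u/(\lambda_1x^2)\rfloor$, with $\eta'$ and $\lambda_1-\lambda_0$ small. This proves (10).

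Define $f(c)=\inf_{0<\lambda<\lambda_0}(\Lambda(\lambda)+c)/\lambda$, so that the claimed value of $z^*$ is $d\,f(y/d)$. The function $f$ is continuous on $[0,\infty)$, with $f(0)=\mathbb E\epsilon_1^2$ and $f(c)/c\to1/\lambda_0$ as $c\to\infty$. Pass to a subsequence with $y/d\to c\in[0,\infty]$.

If $c=0$, an orthogonal block and the law of large numbers suffice, because $\delta\le1/2$. If $c=\infty$, use a collinear block and (10) with $u=y$.

Suppose $0<c<\infty$. The function $J(\lambda)=\lambda\Lambda'(\lambda)-\Lambda(\lambda)$ is continuous and nondecreasing on $[0,\lambda_0)$, with $J(0)=0$. It equals the rate function of $\epsilon_1^2$ at $\Lambda'(\lambda)$. Take $\lambda\in(0,\lambda_0)$ with $J(\lambda)<c$, and a small $\eta>0$.

By Fact 2, an orthogonal block of $d-O(1)$ rounds contributes more than $d(\Lambda'(\lambda)-\eta)$ with probability at least $e^{-d(J(\lambda)+o(1))}$. Add a collinear block, using (10) with $u=d(c-J(\lambda)-\eta)$. Both events occur with probability at least $e^{-d(c-\eta+o(1))}$, which eventually exceeds $\delta$. Letting $\eta\downarrow0$,
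$$
\liminf\frac{z^*}d\ge\Lambda'(\lambda)+\frac{c-J(\lambda)}{\lambda_0}\ge f(c)-\big(c-J(\lambda)\big)\Big(\frac1\lambda-\frac1{\lambda_0}\Big).
$$
Let $\lambda$ increase to the supremum of its permitted values. One of the last two factors tends to zero while the other stays bounded. This proves (a).

**Lower bound in (b).** Use Rademacher noise in the collinear block, so that (10) holds with $\lambda_0=1/2$.

In the orthogonal block use $N$ rounds of symmetric noise in $\{-1,0,1\}$ with variance $n/N$, where $n=\nu-O(1)$ is an integer. This block uses at most $n$ of the budget $\nu$. As $N\to\infty$, its sum of squares converges in law to a sum of $n$ independent Poisson variables of mean one. Their cumulant generating function is $e^\lambda-1$.

Taking $N$ large enough for each $n$, the proof of (a) applies with $d$ replaced by $\nu$, $\Lambda(\lambda)=e^\lambda-1$ and $\lambda_0=1/2$.

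**Lower bound in (c).** Standard Laplace noise has $\mathbb E|\epsilon|^k=k!$, so Assumption 2 holds with $\sigma_t^2=2$. Use an orthogonal block of $n=\lfloor\nu/2\rfloor$ rounds.

For large $\nu$, the first $n-1$ squares sum to more than $(1-\eta)\nu$ with probability greater than $1/2$. Independently, $|\epsilon_n|\ge y-\log2$ with probability $2\delta$. Hence
$$
z^*\ge(1-\eta)\nu+(y-\log2)^2 .
$$
This suffices, since $y=o(\nu+y^2)$ and $\eta$ is arbitrary.

**Lower bound in (d).** Use an orthogonal block of $d$ rounds. Noise equal to $\pm\sigma$ gives $z^*\ge\sigma^2d$, which settles the case $s_*/d\to0$.

Otherwise, pass to a subsequence on which $s_*/d$ is bounded away from zero. Then $\delta=dT(s_*)/s_*\to0$. Take symmetric noise with
$$
\epsilon^2=\begin{cases}(1-\eta)s_*&\text{with probability }\delta/((1-\eta)d),\\ \sigma^2-T(s_*)&\text{otherwise.}\end{cases}
$$
The large value contributes exactly $T(s_*)$ to the second moment, so Assumption 4 holds for large $d$. It occurs at least once with probability at least $1-e^{-\delta/(1-\eta)}$, which eventually exceeds $\delta$. Therefore
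$$
z^*\ge(d-1)\big(\sigma^2-T(s_*)\big)+(1-\eta)s_* .
$$
Since $T(s_*)\to0$ and $\eta$ is arbitrary, (d) follows. ∎
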